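\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Order}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\title{A Feasible Interior-Point Method with Simultaneous Random Newton Directions
for Linear, Quadratic and Semidefinite Programming Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
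Arc-search, higher-order and momentum variants of interior-point methods try to make more
progress with each factorization, but their iteration bounds do not go below
$\Order(\sqrt n\log(1/\epsilon))$ for linear programming with $n$ variables.
We show that random directions do achieve such a reduction.
An iteration of the proposed method solves the Newton system for $p$ independent random
right-hand sides at once, spends $\Order(np)$ operations on selecting one more right-hand side,
and takes a full Newton step.
In exact arithmetic, from a well-centered strictly feasible point, and for
$C\log n\le p\le n$ with an absolute constant $C$, it reduces the duality gap by a factor
$\epsilon$ in $\Order(\sqrt{(n\log n)/p}\,\log(1/\epsilon))$ expected iterations.
The decrease guaranteed in one iteration is optimal for iterations of this form,
up to a factor $\Order(\sqrt{\log n})$.
The iteration bound also holds for convex quadratic programming and monotone linear
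complementarity problems, and for semidefinite programming of order $n$ with blocks of order
at most $k$ if $kp$ right-hand sides are used.
The method saves factorizations and sequential solves, while the total number of solves increases.
\end{abstract}

{\bf Keywords:} interior-point method, iteration complexity, randomization,
multiplicative weights, linear programming, semidefinite programming.

\section{Introduction}
Since the work of Karmarkar~\cite{Kar}, the efficiency of interior-point methods for linear
programming (LP) has been measured first by their number of iterations, because every iteration
factorizes a new matrix.
Path-following methods reduce the duality gap by a factor $\exp(-L)$ in $\Order(\sqrt nL)$
iterations, both for LP with $n$ variables~\cite{Ren,MTY} and for semidefinite programming (SDP)
of order $n$~\cite{NT}.
For LP with $m$ equality constraints, Lee and Sidford~\cite{LS} replaced $\sqrt n$ by $\sqrt m$,
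up to logarithmic factors.

A further solve with an available factorization is comparatively cheap, and many methods
exploit this.
Examples are power series~\cite{MAR}, Mehrotra's corrector~\cite{Meh},
multiple centrality correctors~\cite{Gon}, Krylov subspace corrections~\cite{ML},
and ellipsoidal arcs~\cite{Yang,YY}.
They often save iterations in practice.
However, none of them is known to improve on the factor $\sqrt n$,
and their solves are sequential, since each right-hand side depends on earlier solutions.

Iida and Yamashita~\cite{IY} posed the problem of saving iterations without computing further
derivatives of the central path.
They added a Nesterov-type momentum term to an infeasible arc-search method.
This helped in their experiments, but the bound they proved, $\Order(nL)$,
equals the bound without momentum~\cite{YY}.
Their work thus leaves the question of which additional directions, obtained without
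derivatives, give a provable saving.

A recent result of Jiang, Kyng and Z\"ocklein~\cite{JKZ} treats the extreme case in which the
whole $n\times n$ projection matrix is computed in each iteration.
They write a long step as a fixed-point equation for the associated reflection,
use an $\ell_1$ bound on its solution, and solve it by randomized coordinate mirror descent.
This reduces the gap by a constant factor per iteration and solves LP in matrix multiplication time.
If only $p$ right-hand sides can be processed together, the two approaches need
$\Order(\sqrt n)$ and $\Order(n/p)$ block solves, respectively, to halve the gap.

In this paper, we show that $\Order(\sqrt{(n\log n)/p})$ block solves suffice in expectation
when $C\log n\le p\le n$.
The additional directions are Newton directions for random right-hand sides,
so they can be computed simultaneously, and the remaining work is proportional to the cost of
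reading them.
For example, $p=n^{1/3}$ gives $\Order(n^{1/3}\sqrt{\log n}\,L)$ iterations.
The bound is smaller than both $\sqrt n$ and $n/p$ whenever $\log n\ll p\ll n/\log n$,
and we are not aware of an earlier trade-off of this kind.
We also prove that the guaranteed decrease in one iteration of this form cannot be improved by more
than a factor $\Order(\sqrt{\log n})$.

The same analysis covers convex quadratic programming, monotone linear complementarity problems and SDP.
With as many right-hand sides as unknowns, it extends the matrix multiplication time bound
of~\cite{JKZ} to these problems, where the size of an SDP is the number of entries of its
matrix variable.
All upper bounds assume exact arithmetic and a well-centered strictly feasible initial point.
The constants are large, and we make no claim about practical performance.

Several ingredients come from earlier work.
The idea of computing a long step by randomized mirror descent with the reflection is
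from~\cite{JKZ}.
The one-sided neighborhood and the separate treatment of small and large complementarity
products are modeled on Ai and Zhang~\cite{AZ}.
The inner loop is a two-sided multiplicative weights update~\cite{KW} in matrix form~\cite{AK},
driven by unbiased estimates as in the sublinear algorithms of~\cite{GK,CHW}.
The new point is that monotonicity produces a negative term which cancels the variance of the
estimates (Lemma~\ref{lem_drift}).
For this reason, a step that is $\rho$ times longer than a short step needs only
$\Order(\rho^2\log n)$ random directions for LP.

Section~\ref{sec_pre} fixes the problem class and the Newton system, and
Section~\ref{sec_method} states the method.
Its iteration bound and arithmetic cost are proved in Section~\ref{sec_proof}.
Section~\ref{sec_lower} contains the lower bound for one iteration, and
Section~\ref{sec_conclusion} lists what remains open.

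\subsection{Notations}
Let $\Sp$ be the space of real symmetric block-diagonal matrices of order $n$ with a fixed block
structure.
Its dimension is $N$, and its largest block has order $k$.
Elements of $\Sp$ are written in lower case, and $e$ is the identity matrix.
We use $\ip{x}{s}=\tr(xs)$, the Frobenius norm $\norm{x}$, the spectral norm $\norm{x}_\infty$,
the semidefinite order $\succeq$, and the positive part $x_+$.
A standard Gaussian element of $\Sp$ has independent standard normal coordinates in an
orthonormal basis.
For LP we have $k=1$ and $\Sp=\real^n$; then all operations are componentwise and $\tr$ is the
sum of the components.

\section{Preliminaries}\label{sec_pre}
We consider the monotone complementarity problem
\begin{equation}\label{problem}
 \text{find }(x,s)\in\mathcal F\quad\text{such that}\quad x\succeq0,\quad s\succeq0,\quad\ip{x}{s}=0,
\end{equation}
where $\mathcal F\subset\Sp\times\Sp$ is a translate of a linear subspace $\mathcal L$.
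The duality measure is $\mu=\ip{x}{s}/n$.

\begin{assumption}\label{assumption}
\begin{itemize}
\item[]
\item[(A1)] $\dim\mathcal L=N$, and $\ip{\Delta x}{\Delta s}\ge0$ for all $(\Delta x,\Delta s)\in\mathcal L$.
\item[(A2)] We are given $(x^0,s^0)\in\mathcal F$ with $x^0,s^0\succ0$ and duality measure $\mu_0$,
such that all eigenvalues of $x^0s^0$ are at least $\mu_0/4$.
\end{itemize}
\end{assumption}

The main example is
\begin{equation}\label{qp}
 \min_{x\in\Sp}\ \ip{c}{x}+\tfrac12\ip{x}{Qx},\quad\text{subject to }Ax=b,\quad x\succeq0,
\end{equation}
where $A:\Sp\to\real^m$ is surjective and $Q$ is self-adjoint and positive semidefinite.
It includes LP, convex quadratic programming and SDP.
Here $\mathcal F=\{(x,s)\mid Ax=b,\ s-c-Qx\in\operatorname{range}A^\top\}$ satisfies (A1),
and $\ip{x}{s}$ is the duality gap.
Another example is $\mathcal F=\{(x,s)\mid s=Mx+c\}$ with $M+M^\top$ positive semidefinite.
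It includes the self-dual embedding of an arbitrary LP~\cite{YTM,RTV},
for which (A2) holds with $x^0=s^0=e$.

\subsection{The Newton system and the neighborhood}
Let $(x,s)\in\mathcal F$ with $x,s\succ0$.
Let $G\in\Sp$ be the positive definite Nesterov--Todd scaling matrix~\cite{NT},
which satisfies $G^{-1}xG^{-1}=GsG$.
With $\tau=\mu/4$, we define the scaled point and the scaled directions by
\[
 v=\frac{GsG}{\sqrt\tau},\qquad
 \xi=\frac{G^{-1}\Delta x\,G^{-1}}{\sqrt\tau},\qquad
 \eta=\frac{G\,\Delta s\,G}{\sqrt\tau}.
\]
The matrix $(v+\xi)(v+\eta)$ is similar to $(x+\Delta x)(s+\Delta s)/\tau$.
In particular, $v^2$ has the eigenvalues of $xs/\tau$, and $\norm{v}^2=4n$.
The Newton system with right-hand side $\phi\in\Sp$ is
\begin{equation}\label{newton}
 (\Delta x,\Delta s)\in\mathcal L,\qquad\xi+\eta=\phi.
\end{equation}
For LP, the second equation is the usual $s_i\Delta x_i+x_i\Delta s_i=\tau v_i\phi_i$.

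By (A1), $\ip{\xi}{\eta}\ge0$, so $\phi=0$ implies $\xi=\eta=0$.
Since $\dim\mathcal L=N$, system \eqref{newton} has a unique solution for every $\phi$.
We define a linear map $R$ and a quadratic form $q$ by
\begin{equation}\label{def_R}
 R\phi=\xi-\eta,\qquad q(\phi)=\norm{\phi}^2-\norm{R\phi}^2=4\ip{\xi}{\eta}\ge0.
\end{equation}
A product with the adjoint $R^\top$ takes one solve with the transposed Newton matrix,
for which the same factorization can be used.
For \eqref{qp}, $R$ is self-adjoint, so this is an ordinary solve of \eqref{newton}.

For $\rho\ge1$, we use the neighborhood
\[
 \Nb(\rho)=\left\{(x,s)\in\mathcal F\ \middle|\ x,s\succ0,\ \
 \norm{(e-v)_+}_\infty\le\tfrac1{100},\ \ \tr(e-v)_+\le\rho^2\right\}.
\]
Condition (A2) means $v\succeq e$, so the initial point belongs to $\Nb(\rho)$.

\section{The proposed method}\label{sec_method}
The method has one parameter $\rho$, which controls the step length. We assume
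$1\le\rho\le\sqrt n/200$ and set
\begin{equation}\label{parameters}
 \ell=300\ln(40n),\qquad T=\lceil540\rho^2\ell\rceil.
\end{equation}
At a point of $\Nb(\rho)$, let
\begin{equation}\label{def_phi0}
 d=(e-v)_+,\qquad\gamma=\norm{(v-e)_+},\qquad f=(v-e)_+/\gamma,\qquad\phi^0=2d-\rho f.
\end{equation}
Then $v=e-d+\gamma f$. Since $\norm{v}=2\sqrt n$ and $\norm{e-d}\le\sqrt n$, we have
\begin{equation}\label{gamma_bound}
 \gamma\ge\sqrt n.
\end{equation}

The right-hand side $\phi^0$ raises the small complementarity products and lowers the large ones.
For large $\rho$, its Newton step may leave the cone.
We therefore add two matrices $u^+,u^-\succeq0$, and associate with them
\begin{equation}\label{def_y}
 \psi=u^++u^-,\qquad a=u^+-u^-,\qquad\phi=\phi^0+\psi,\qquad y=R\phi-a.
\end{equation}
The solution of \eqref{newton} for this $\phi$ is
\begin{equation}\label{split}
 \xi=\tfrac12\phi^0+u^++\tfrac12y,\qquad\eta=\tfrac12\phi^0+u^--\tfrac12y.
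\end{equation}
Hence the step stays in the cone if $\norm{y}_\infty$ is small, however large $u^+$ and $u^-$ are.

Computing $y$ would take a new solve for every trial pair $(u^+,u^-)$.
However, once $R^\top g$ is known, the number $\ip{g}{y}=\ip{R^\top g}{\phi}-\ip{g}{a}$ is
available for every pair.
If $g$ is standard Gaussian and independent of the pair, then $\ip{g}{y}g$ is an unbiased
estimate of $y$.
Algorithm~\ref{algo} uses each random direction at most once in this way.

\begin{algorithm}[H]
\caption{Interior-point method with simultaneous random Newton directions}\label{algo}
\begin{algorithmic}[1]
\Require $\rho\in[1,\sqrt n/200]$, $\epsilon\in(0,1/2]$, and $(x,s)=(x^0,s^0)$.
\State If $\mu\le\epsilon\mu_0$, output $(x,s)$ and stop.
\State Compute $\phi^0$ by \eqref{def_phi0} and factorize the Newton matrix.
\State Draw independent standard Gaussian $g_{t,j}\in\Sp$ for $0\le t<T$ and $1\le j\le k$.
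 Compute all $R^\top g_{t,j}$ in one block solve.
\State Set $t=0$, $w_0=0$ and $\sigma_0=0$.
\While{$t<T$ and $\sigma_t<\ell$}
 \State Set $u_t^\pm=\frac1{2n}\exp\left(\pm w_t-\frac{\sigma_t}{10}e\right)$,
  and form $\psi_t,a_t,\phi_t$ by \eqref{def_y}.
 \State Set $\Lambda_t=\tr\psi_t$ and $h_t=1/\bigl(30(\Lambda_t+\rho^2)\bigr)$.
 \State Set $\hat y_t=\frac1k\sum_{j=1}^k\bigl(\ip{R^\top g_{t,j}}{\phi_t}-\ip{g_{t,j}}{a_t}\bigr)g_{t,j}$.
 \State Set $w_{t+1}=w_t+h_t\hat y_t$, $\sigma_{t+1}=\sigma_t+h_t$ and $t\leftarrow t+1$.
\EndWhile
\State Set $J=t$, and solve \eqref{newton} for $\phi=\sigma_J^{-1}\sum_{t<J}h_t\phi_t$.
\State If $(x+\Delta x,s+\Delta s)$ is in $\Nb(\rho)$ and its duality measure is at most
 $\bigl(1-\frac{\rho}{40\sqrt n}\bigr)\mu$, accept it as the new $(x,s)$. Return to Step 1.
\end{algorithmic}
\end{algorithm}

\section{Theoretical proof}\label{sec_proof}
Throughout this section, Assumption~\ref{assumption} holds and the current point is in $\Nb(\rho)$.
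With the notation of \eqref{def_y}, we measure a pair $(u^+,u^-)$ by
\[
 \Gamma(u^+,u^-)=\frac{\tr\psi}{20}+\rho\ip{f}{\psi}+\frac{\norm{y}^2}{4}+\frac{q(\phi)}{4}.
\]
This function is convex, and each of its four terms is nonnegative when $u^\pm\succeq0$.
The right-hand side in Step 11 belongs to the averaged pair
$u^\pm=\sigma_J^{-1}\sum_{t<J}h_tu_t^\pm$.

\begin{proposition}\label{prop_inner}
With probability at least $1/4$, the averaged pair satisfies
\begin{equation}\label{good}
 \norm{y}_\infty\le\tfrac15,\qquad\Gamma(u^+,u^-)\le\tfrac45\rho^2.
\end{equation}
\end{proposition}

We first derive the complexity bounds from this proposition, and prove it in
Section~\ref{sec_inner}.

\subsection{Convergence of Algorithm~\ref{algo}}

\begin{lemma}\label{lem_accept}
If $u^\pm\succeq0$ satisfy \eqref{good}, then the step is accepted.
\end{lemma}

\begin{proof}
Let $(x',s')=(x+\Delta x,s+\Delta s)$, with duality measure $\mu'$ and scaled point $v'$.
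By \eqref{def_phi0} and \eqref{gamma_bound}, $v+\phi^0/2=e+(\gamma-\rho/2)f\succeq e$.
Thus \eqref{split} gives
\begin{equation}\label{lower}
 v+\xi\succeq e+y/2\succ0,\qquad v+\eta\succeq e-y/2\succ0,
\end{equation}
so $x',s'\succ0$.

Next, $\ip{x'}{s'}/\tau=4n+\ip{v}{\phi^0}+\ip{v}{\psi}+q(\phi)/4$.
From $\ip{v}{d}\le\tr d\le\rho^2$, $\ip{v}{f}\ge\gamma$ and $v\preceq e+\gamma f$, we obtain
\[
 \ip{v}{\phi^0}\le2\rho^2-\rho\gamma,\qquad\ip{v}{\psi}\le\tr\psi+\gamma\ip{f}{\psi}.
\]
By \eqref{good}, $\ip{f}{\psi}\le4\rho/5$ and $\tr\psi+q(\phi)/4\le16\rho^2$.
Therefore, using \eqref{gamma_bound} and $\rho\le\sqrt n/200$,
\[
 \frac{\ip{x'}{s'}}{\tau}\le4n+18\rho^2-\frac{\rho\gamma}5\le4n-\frac{\rho\sqrt n}{10}.
\]
This is the required inequality $\mu'\le(1-\rho/(40\sqrt n))\mu$.

It remains to check the neighborhood.
For positive definite $B_1,B_2$, the product $B_1B_2$ is similar to both
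$B_2^{1/2}B_1B_2^{1/2}$ and $B_1^{1/2}B_2B_1^{1/2}$,
so its ordered eigenvalues are monotone in each factor.
By \eqref{lower} and $\mu'\le\mu$, the ordered eigenvalues of $(v')^2$ are thus at least those of
$e-y^2/4$.
The latter lie in $[0,1]$, so they are also lower bounds for the ordered eigenvalues of $v'$.
Hence
\[
 \norm{(e-v')_+}_\infty\le\norm{y}_\infty^2/4\le1/100,\qquad
 \tr(e-v')_+\le\norm{y}^2/4\le\rho^2.\qedhere
\]
\end{proof}

In operation counts, a scalar exponential, a square root and a normal sample have unit cost,
and the spectral decomposition of a block of order $j$ costs $\Order(j^3)$.

\begin{theorem}\label{thm_main}
Let Assumption~\ref{assumption} hold, $1\le\rho\le\sqrt n/200$, $0<\epsilon\le1/2$ and
$L=\ln(1/\epsilon)$.
Algorithm~\ref{algo} returns a strictly feasible point with $\mu\le\epsilon\mu_0$ after at most
$4\lceil40\sqrt nL/\rho\rceil$ iterations in expectation.
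Each iteration forms and factorizes one Newton matrix, and uses one block solve with
$kT=\Order(k\rho^2\log n)$ right-hand sides, one further solve, and $\Order(kTN)$ other operations.

In particular, for every integer $p$ with $540\ell\le p\le n$, a block of $kp$ right-hand sides gives
\[
 \Order\left(\sqrt{\frac{n\log n}{p}}\;L\right)
\]
expected iterations.
\end{theorem}

\begin{proof}
All iterates are in $\Nb(\rho)$, and $\lceil40\sqrt nL/\rho\rceil$ accepted steps suffice.
Whatever happened earlier, a step is accepted with probability at least $1/4$, by
Proposition~\ref{prop_inner} and Lemma~\ref{lem_accept}.
This proves the iteration bound.
The cubes of the block orders sum to at most $2kN$, so one pass of the inner loop costs
$\Order(kN)$, and so do the scaling and the test in Step 12.
For the last statement, take $\rho^2=p/(540\ell)$.
Then $T=p$ and $1\le\rho\le\sqrt n/200$.
\end{proof}

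A block solve can be carried out by fast matrix multiplication.
Let $\omega>2$ be any exponent such that matrices of order $j$ can be multiplied, and hence
inverted, in $\Order(j^\omega)$ operations.

\begin{corollary}\label{cor_time}
Under Assumption~\ref{assumption}, the expected number of operations needed to reach
$\mu\le\epsilon\mu_0$ is
\begin{enumerate}
\item[(i)] $\Order(N^\omega\sqrt{\log n}\,L)$ for \eqref{problem}, if all blocks have the same
order, $n\ge540\ell$, and $\mathcal L$ is given by $N$ linear equations;
\item[(ii)] $\Order(n^{3/2}m^{\omega-3/2}\sqrt{\log n}\,L)$ for an LP with $n$ variables and
$m\ge540\ell$ independent equality constraints.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $p=n$, so that $kp\le2N$.
The Newton matrix has order $\Order(N)$.
Forming it, inverting it and applying the inverse to the block cost $\Order(N^\omega)$,
and the other work is $\Order(N^2)$.
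For (ii), take $p=m$.
Forming the normal equations and solving \eqref{newton} for $m$ right-hand sides cost
$\Order(nm^{\omega-1})$, and the other work is $\Order(nm)$.
\end{proof}

For LP, (i) recovers the exponent of~\cite{JKZ}.
For SDP with one block and $m=\Theta(N)$, it removes the second term of the bound
$N^\omega+N^{9/4}$ of~\cite{HJSTZ}, which matters only if $\omega<9/4$.
Bound (ii) is polynomially smaller than both $n^\omega$~\cite{JKZ} and $nm+m^{5/2}$~\cite{BLL}
when $n=m^\alpha$ with a fixed $1<\alpha<(8-2\omega)/3$.

\subsection{Proof for Proposition~\ref{prop_inner}}\label{sec_inner}
We use three known facts about symmetric matrices.
The function $\tr\exp$ is convex.
The Golden--Thompson inequality states that $\tr\exp(w+z)\le\ip{\exp w}{\exp z}$.
Finally, for fixed $w,b_i$ and independent standard normal $\chi_i$,
\[
 \Ex\tr\exp\Bigl(w+\sum_i\chi_ib_i\Bigr)\le\tr\exp\Bigl(w+\frac12\sum_ib_i^2\Bigr),
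\]
by Tropp~\cite[Corollary~3.3 and Lemma~4.3]{Tro}.
The squares of the standard orthonormal basis matrices of a block of order $j$ sum to $(j+1)/2$
times the identity.
Hence a standard Gaussian $g\in\Sp$ satisfies
\begin{equation}\label{gauss}
 \Ex\tr\exp(w+rg)\le\exp(kr^2/2)\tr\exp w\qquad(r\in\real).
\end{equation}

The first lemma controls the error of the estimate in Step 8.

\begin{lemma}\label{lem_noise}
Fix $w,y\in\Sp$ and $\beta\in\real$ with $\kappa=|\beta|\norm{y}\le1/5$.
Let $\hat y=\frac1k\sum_{j=1}^k\ip{g_j}{y}g_j$ with independent standard Gaussian $g_j$. Then
\[
 \Ex\tr\exp\bigl(w+\beta(\hat y-y)\bigr)\le\exp(3\kappa^2)\tr\exp w.
\]
\end{lemma}

\begin{proof}
We may assume $y\ne0$. Put $\alpha=\beta/k$.
By successive conditioning, it suffices to show for every fixed $w$ that
\begin{equation}\label{one_probe}
 \Ex\tr\exp\bigl(w+\alpha(\ip{g}{y}g-y)\bigr)\le\exp(3\kappa^2/k)\tr\exp w.
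\end{equation}
Write $g=\chi y/\norm{y}+g^\perp$, where $\chi$ is standard normal and independent of the
component $g^\perp$ orthogonal to $y$. Then
\[
 \ip{g}{y}g-y=(\chi^2-1)y+\chi\norm{y}g^\perp.
\]
By Jensen's inequality, \eqref{gauss} also holds with $g^\perp$ in place of $g$.
We apply it conditionally on $\chi$, with $r=\alpha\chi\norm{y}$, and then use the
Golden--Thompson inequality.
This bounds the left-hand side of \eqref{one_probe} by $\ip{\exp w}{\Ex\exp z}$, where
\[
 z=\alpha(\chi^2-1)y+\frac{\kappa^2}{2k}\chi^2e.
\]
Let $\lambda$ be an eigenvalue of $y$ and put $\theta=\alpha\lambda+\kappa^2/(2k)$,
so that $|\theta|\le1.1\kappa/k\le1/4$.
The corresponding eigenvalue of $\Ex\exp z$ is
\[
 \frac{\exp(-\alpha\lambda)}{\sqrt{1-2\theta}}
 \le\exp(-\alpha\lambda+\theta+2\theta^2)\le\exp(3\kappa^2/k).
\]
This proves \eqref{one_probe}.
\end{proof}

Let $y_t=R\phi_t-a_t$, $\Gamma_t=\Gamma(u_t^+,u_t^-)$ and $\kappa_t=h_t\norm{y_t}$.
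These quantities depend only on the $g_{t',j}$ with $t'<t$, and $\Ex_t$ denotes the expectation
conditioned on those.
Since $\ip{d}{f}=0$ and $\norm{d}^2\le\norm{d}_\infty\tr d\le\rho^2/100$, we have
\begin{equation}\label{phi0_bound}
 \norm{\phi^0}^2\le1.04\rho^2.
\end{equation}
By \eqref{def_R}, $\norm{y_t}\le\norm{\phi^0}+\norm{\psi_t}+\norm{a_t}\le2(\rho^2+\Lambda_t)$.
Consequently,
\begin{equation}\label{step_bounds}
 \kappa_t\le\frac1{15},\qquad h_t\Lambda_t\le\frac1{30},\qquad h_t\le\frac1{30\rho^2}.
\end{equation}

The next lemma is the main estimate.

\begin{lemma}\label{lem_drift}
In every pass of the inner loop,
$\Ex_t\Lambda_{t+1}\le\Lambda_t+h_t(0.525\rho^2-\Gamma_t)$.
\end{lemma}

\begin{proof}
We omit the index $t$ on the right-hand sides.
We have $u_{t+1}^\pm=\exp(\log u^\pm\pm h\hat y-he/10)$.
Lemma~\ref{lem_noise} with $\beta=\pm h$ and the Golden--Thompson inequality give
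\[
 \Ex_t\tr u_{t+1}^\pm\le\tr\exp(\log u^\pm+z^\pm)\le\ip{u^\pm}{\exp z^\pm},
 \qquad z^\pm=\pm hy+(3\kappa^2-h/10)e.
\]
By \eqref{step_bounds}, $\norm{z^\pm}_\infty\le1.2\kappa+h/10\le1$ and
$\norm{z^\pm}_\infty^2\le3\kappa^2+h/40$.
Since $\exp z\preceq e+z+\norm{z}_\infty^2e$ whenever $\norm{z}_\infty\le1$,
adding the two bounds yields
\begin{equation}\label{drift1}
 \Ex_t\Lambda_{t+1}\le\Lambda+h\ip{a}{y}+\Bigl(6\kappa^2-\frac{3h}{40}\Bigr)\Lambda
 \le\Lambda+h\Bigl(\ip{a}{y}+\frac{\norm{y}^2}5-\frac{3\Lambda}{40}\Bigr).
\end{equation}

We now use monotonicity. From $a+y=R\phi$ and \eqref{def_R},
\begin{align*}
 2\ip{a}{y}&=\norm{R\phi}^2-\norm{a}^2-\norm{y}^2\\
 &=\norm{\phi^0}^2+2\ip{\phi^0}{\psi}+4\ip{u^+}{u^-}-q(\phi)-\norm{y}^2.
\end{align*}
Here $4\ip{u^+}{u^-}=\exp(-\sigma/5)/n\le\rho^2/100$, and
$\ip{\phi^0}{\psi}\le\Lambda/50-\rho\ip{f}{\psi}$ because $\norm{d}_\infty\le1/100$.
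Together with \eqref{phi0_bound}, this gives
\[
 \ip{a}{y}\le0.525\rho^2+\frac{\Lambda}{50}-\rho\ip{f}{\psi}-\frac{q(\phi)}2-\frac{\norm{y}^2}2.
\]
Substitution into \eqref{drift1} proves the lemma, since $q(\phi)\ge0$,
$\frac3{40}-\frac1{50}\ge\frac1{20}$ and $\frac12-\frac15\ge\frac14$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_inner}]
The index $J$ is a bounded stopping time, and $\sigma_J\le\ell+1/30$.
Let $X_t=\Lambda_t+\sum_{i<t}h_i\Gamma_i\ge0$.
By Lemma~\ref{lem_drift}, $X_t-0.525\rho^2\sigma_t$, stopped at $J$, is a supermartingale with
initial value $1$.
Since $\ell\ge1000$, we get $\Ex X_J\le0.53\rho^2\ell$.
By Markov's inequality, with probability at least $0.3$,
\begin{equation}\label{event1}
 X_J\le0.8\rho^2\ell.
\end{equation}

Let $Z_t=\sum_{i<t}h_i(\hat y_i-y_i)$.
For each sign, Lemma~\ref{lem_noise} with $\beta=\pm h_t/10$ shows that
\[
 \exp\Bigl(-0.03\sum_{i<t}\kappa_i^2\Bigr)\tr\exp(\pm Z_t/10)
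\]
is a nonnegative supermartingale with initial value $n$.
With probability at least $0.95$, both are at most $40n$ at time $J$, and then
\begin{equation}\label{event2}
 \norm{Z_J}_\infty\le10\ln(40n)+0.3\sum_{t<J}\kappa_t^2.
\end{equation}
Thus \eqref{event1} and \eqref{event2} hold together with probability at least $1/4$.
We show that they imply \eqref{good}.

By the definition of $h_t$ and \eqref{event1},
\[
 \frac J{30}=\sum_{t<J}h_t(\Lambda_t+\rho^2)\le16\rho^2\ell+\rho^2\sigma_J<18\rho^2\ell\le\frac T{30}.
\]
Hence the loop ended because $\sigma_J\ge\ell$.
By convexity, the averaged pair satisfies $\Gamma(u^+,u^-)\le X_J/\sigma_J\le0.8\rho^2$.

Since $y$ is an affine function of the pair, the averaged pair has
$\sigma_Jy=\sum_{t<J}h_ty_t=w_J-Z_J$.
By \eqref{step_bounds} and \eqref{event1},
\[
 \sum_{t<J}\kappa_t^2\le\frac1{30\rho^2}\sum_{t<J}h_t\norm{y_t}^2\le\frac{3.2\,\ell}{30}\le\frac\ell9,
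\]
so \eqref{event2} gives $\norm{Z_J}_\infty\le\ell/15$.
All eigenvalues of $u_J^+$ and $u_J^-$ are at most $\Lambda_J\le X_J\le n\ell$. Therefore
\[
 \norm{w_J}_\infty\le\frac{\sigma_J}{10}+\ln(2n^2\ell)\le\frac{\sigma_J}{10}+\frac\ell{30},
\]
where we used $\ln(2n^2)\le\ell/150$ and $\ln\ell\le\ell/100$.
We conclude that $\norm{y}_\infty\le\frac1{10}+\frac1{30}+\frac1{15}=\frac15$.
\end{proof}

\section{A lower bound for one iteration}\label{sec_lower}
For LP, an iteration of Algorithm~\ref{algo} with $p$ random directions multiplies $\mu$ by
$1-\Omega(\sqrt{p/(n\log n)})$ with probability at least $1/4$.
We now show that other choices of the right-hand sides cannot guarantee much more.

Consider an LP for which $x=s=e$ is feasible.
At this point of the central path, the Newton system is
$A\Delta x=0$, $\Delta s\in\operatorname{range}A^\top$, $\Delta x+\Delta s=r$.
A \emph{$p$-direction rule} selects $p$ right-hand sides in advance and receives their solutions
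$(\Delta x,\Delta s)$.
It then selects one more right-hand side $r$ and takes the full step for $r$.
It may use randomness and unlimited computation, but it has no other information on the problem.

\begin{theorem}\label{thm_lower}
There is an absolute constant $C$ such that, for all $n$ and $p\ge1$, there is a random LP with
$n$ variables and feasible point $x=s=e$ with the following property.
For every $p$-direction rule, with probability at least $9/10$, the new point has a negative
component or has duality measure at least $1-C\sqrt{p/n}$.
\end{theorem}

For $w\in\real^D$, let $\nu(w)$ be the Euclidean norm of the negative part of
$(w_1,\dots,w_{D-1})$. This function is positively homogeneous and $1$-Lipschitz.

\begin{lemma}\label{lem_negative}
For every $K\ge1$ there is $\delta(K)\in(0,1)$ such that the following holds for all large $D$.
Let $F\subset\real^D$ be a subspace of even dimension at least $(1-\delta(K))D$, and let $\Pi$ be
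the orthogonal projection onto a uniformly random subspace of $F$ of half its dimension.
If $z\in F$ is a unit vector and $\norm{u}\le K$, then $\nu(u+\Pi z)\ge\delta(K)$ with probability
at least $1-\exp(-\delta(K)D)$.
\end{lemma}

\begin{proof}
By rotational invariance, $\Pi z=\theta z+\sqrt{\theta(1-\theta)}\,\zeta$,
where $\zeta$ is uniform on the unit sphere of $F'=F\cap z^\perp$,
and $\theta$ is an independent beta variable with both parameters $(\dim F)/4$.
Except with probability $\exp(-\Omega(D))$, we have $\theta\in[1/4,3/4]$.
Condition on such a value.
Then $u+\Pi z=\alpha(u'+\zeta)$ with fixed $\alpha\ge2/5$ and $\norm{u'}\le5K$.

Write $\zeta=g'/\norm{g'}$, where $g'$ is the projection onto $F'$ of a standard Gaussian
$g\in\real^D$.
Let $\pi_K$ be the probability that a standard normal variable is at most $-10K-1$.
At least $D/2$ indices $i<D$ satisfy $u_i'\le10K/\sqrt D$.
By Chernoff's bound, at least $\pi_KD/4$ of them have $g_i\le-10K-1$,
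except with probability $\exp(-\Omega(\pi_KD))$.
In that case $\nu(u'+g/\sqrt D)\ge\sqrt{\pi_K}/2$.

If $\delta(K)$ is a sufficiently small multiple of $\pi_K$, Gaussian concentration shows that
$\norm{g-g'}$ and $\bigl|\norm{g'}-\sqrt D\bigr|$ are both at most $\sqrt{\pi_KD}/8$,
except with probability $\exp(-\Omega(\pi_KD))$.
Then $\|\zeta-g/\sqrt D\|\le\sqrt{\pi_K}/4$, and so $\nu(u+\Pi z)\ge\sqrt{\pi_K}/10$.
Decreasing $\delta(K)$ if necessary completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Let $\delta_1=\delta(1)$, $\delta_2=\delta(8/\delta_1)$, and $D=C_0p$ for a sufficiently large
even constant $C_0$.
If $n<D$, the claim is trivial for $C\ge\sqrt{C_0}$.
Otherwise, let $E\subset\real^n$ be spanned by the first $D-1$ unit vectors and the normalized sum
of the others. We identify $E$ with $\real^D$ through this orthonormal basis. Note that $e\in E$.

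Let $\ker A$ be a uniformly random subspace of $E$ of dimension $D/2$, and let $b=Ae$ and $c=e$.
If $\Pi$ is the projection onto $\ker A$, the Newton system has the solution $(\Pi r,r-\Pi r)$.
The component of $r$ orthogonal to $E$ reveals nothing, and it affects neither the first $D-1$
coordinates of the step nor the new duality measure $1+e^\top r/n$.
We may therefore assume that all right-hand sides are in $E$.
By conditioning on its random choices, we may also assume that the rule is deterministic.

Let $P$ be the span of the first $p$ right-hand sides, $U_1=\Pi P$ and $U_2=(I-\Pi)P$.
The unit sphere of $P$ has a $(\delta_1/2)$-net with at most $(5/\delta_1)^p$ points.
We apply Lemma~\ref{lem_negative} with $F=E$ and $u=0$ to each of them, for both $\Pi$ and $I-\Pi$.
For large $C_0$, it follows that with probability at least $19/20$,
\begin{equation}\label{known}
 \nu(u)\ge\delta_1\norm{u}/2\qquad\text{for all }u\in U_1\cup U_2.
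\end{equation}

Now condition on the $p$ solutions, which determine $U_1$, $U_2$ and the last right-hand side $r$.
Almost surely $\dim U_1=\dim U_2=\dim P$.
Let $F$ be the orthogonal complement of $U_1+U_2$ in $E$.
By invariance under the rotations that fix $U_1+U_2$ pointwise, $F\cap\ker A$ is conditionally a
uniformly random subspace of $F$ of half its dimension.
Write $r=u_1+u_2+z$ with $u_i\in U_i$ and $z\in F$, so that
\[
 \Delta x=u_1+\Pi z,\qquad\Delta s=u_2+(I-\Pi)z.
\]
If $\norm{z}\le\delta_1\norm{r}/8$, then $\norm{u_i}\ge\norm{r}/2$ for some $i$,
and \eqref{known} gives $\max\{\nu(\Delta x),\nu(\Delta s)\}\ge\delta_1\norm{r}/8$.
Otherwise $\norm{u_1}\le(8/\delta_1)\norm{z}$.
Since $\dim F\ge D-2p$, Lemma~\ref{lem_negative} then gives
$\nu(\Delta x)\ge\delta_2\norm{z}\ge\delta_1\delta_2\norm{r}/8$
with conditional probability at least $19/20$.

Thus $\max\{\nu(\Delta x),\nu(\Delta s)\}\ge\delta_1\delta_2\norm{r}/8$ with probability at
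least $9/10$.
If the new point is nonnegative, the left-hand side is at most $\sqrt D$, and hence
\[
 1+\frac{e^\top r}n\ge1-\frac{\norm{r}}{\sqrt n}\ge1-\frac{8}{\delta_1\delta_2}\sqrt{\frac{C_0p}{n}}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec_conclusion}
We showed that the iteration bound of a feasible interior-point method can be lowered
without higher derivatives of the central path.
For LP with a well-centered initial point and $C\log n\le p\le n$,
using $p$ simultaneous random Newton directions divides the classical bound by a factor of order
$\sqrt{p/\log n}$.
The same holds for convex quadratic programming, and for SDP with $kp$ directions.
For LP, the resulting guarantee for one iteration is optimal among $p$-direction rules up to a
factor $\Order(\sqrt{\log n})$.

Theorem~\ref{thm_lower} concerns a single iteration, and we have not proved that the total
number of iterations is optimal.
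In particular, Algorithm~\ref{algo} discards its directions after each step.
Reusing them, as the momentum term of~\cite{IY} reuses the preceding step,
might lower both the number of iterations and the total number of solves.
It also remains to be seen whether $n$ can be replaced by $m$ as in~\cite{LS},
and whether a version with moderate constants is useful in computation.

\end{document}
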